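# Optimal Stability of Convex Minimization Problems Without Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how stably an ε-solution of a convex minimization problem can be chosen when the objective is known up to a uniform error δ. On the unit ball of an $n$-dimensional normed space $X$, and for $\delta\le\varepsilon/n$, every method can be made to move by at least a constant times $\sqrt n\,\mathrm{vr}(X)\,\delta/\varepsilon$, where $\mathrm{vr}(X)$ is the volume ratio. When $X$ has enough symmetries, averaging over a random linear perturbation attains this bound up to an absolute constant, and $\sqrt n\,\mathrm{vr}(X)$ is also the order of the best Lipschitz constant of a selector of compact convex sets. For arbitrary norms we determine the optimal Lipschitz constants up to a factor of order $\log(n+1)$. In $\ell_p^n$, $1<p<\infty$, we find the optimal order for all $\delta\le\varepsilon$; Tykhonov regularization attains it when $\delta\ge\varepsilon/n$.

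**Key Words.** Well-posedness, Sensitivity of solutions, Regularization, Lipschitz selectors, Volume ratio.

**AMS Classification.** 90C31, 49K40, 52A21, 54C65.

## 1. Introduction

Bednarczuk and Penot [5] showed that much of the theory of well-posed minimization survives without uniqueness. They call a problem *metrically well-set* if its minimizing sequences approach the solution set. For uniformly continuous objectives they prove that this amounts to upper Hausdorff continuity of the solution set under perturbations; see [6] for recent work in the same spirit. A method, however, returns a point and not a set. They note that Tykhonov regularization [20] makes some solution depend continuously on a parameter. This raises a quantitative question. Among all ways of choosing an approximate solution, how stable is the best one?

We study this question for the problems

$$(\mathrm P_f)\qquad \text{minimize } f(x)\quad\text{for } x\in K,$$

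where $K$ is a symmetric convex body in a normed space $X=(\mathbb R^n,\|\cdot\|)$ and $f$ is convex and continuous. All of them are metrically well-set, and their sets of ε-solutions are Lipschitz functions of $f$ (compare [2]). The remaining difficulty lies in choosing a point.

Let $K$ be the unit ball of $X$. The *volume ratio* is $\mathrm{vr}(X)=(\operatorname{vol}K/\operatorname{vol}\mathcal E)^{1/n}$, where $\mathcal E$ is the ellipsoid of largest volume in $K$. The space has *enough symmetries* if only the multiples of the identity commute with all its linear isometries. Symmetric norms on $\mathbb R^n$ and orthogonally invariant matrix norms have this property. Our main result (Theorem 3.5) states that in such a space the smallest worst-case displacement of an ε-solution, under perturbations of size $\delta\le\varepsilon/n$, is

$$\sqrt n\;\mathrm{vr}(X)\;\frac{\delta}{\varepsilon}$$

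up to absolute constants. The lower bound holds for every norm and every method, measurable or not. Section 4 compares this with Tykhonov regularization. Section 5 treats an arbitrary pair $(K,X)$ and determines the optimal Lipschitz constant up to the $K$-convexity constant, hence up to a logarithm. Trade-offs between stability and accuracy are known for iterative learning algorithms [7]. Here the method is given the whole objective, at no computational cost.

The closest earlier work concerns *selectors*, that is, maps choosing a point in each compact convex set. In Euclidean space the Steiner point has the least Lipschitz constant, which is of order $\sqrt n$ (see [15], [16]). In any $n$-dimensional space a variant of it has constant at most $n$ (see [19]). The lower bounds known to us rest on Lindenstrauss' linearization [12] and on projection constants, which never exceed $\sqrt n$. Theorem 3.5 gives the correct order, $\sqrt n\,\mathrm{vr}(X)$, in every space with enough symmetries. For instance, it is $d^{3/2}$ for $d\times d$ matrices with the operator norm.

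Several ingredients come from elsewhere. Averaging over random linear perturbations underlies the Steiner point and the perturbed leader method [11], [1]. The volumetric quantity of Section 2 (in polar form) and the Gaussian quantity of Section 5 occur in vector balancing [8]. Naor [13] met $\sqrt n\,\mathrm{vr}(X)$ in the study of random partitions of $X^*$. His isoperimetric estimates provide suitable perturbation laws up to a logarithmic factor, and without loss in several families of spaces; see also [10]. We remove the logarithm by summing a geometric series of projected Gaussian vectors (Lemma 3.3). Projecting a Gaussian vector onto a convex body is an idea used in discrepancy theory by Rothvoss [17].

Throughout, $\|\cdot\|_*$ is the dual norm and $Y$ its unit ball, $|\cdot|$ is the Euclidean norm, $h_A$ is the support function of $A$, and $G$ is a standard Gaussian vector in $\mathbb R^n$. We say that $X$ is in *John position* if $\mathcal E$ is the Euclidean unit ball $B_2^n$. We use the standard estimates

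$$2/\sqrt n\le(\operatorname{vol}B_2^n)^{1/n}\le\sqrt{2\pi e/n}.\tag{1}$$

## 2. Stable Methods and Their Limitations

Let $\mathscr F(K)$ be the set of continuous convex functions on $K$, with the uniform distance, and let $S_\varepsilon(f)=\{x\in K: f(x)\le\min_K f+\varepsilon\}$.

**Definition 2.1.** An *ε-method* is any map $x:\mathscr F(K)\to K$ such that $x(f)\in S_\varepsilon(f)$ for each $f$. The *optimal modulus* is

$$\omega(K,X;t)=\inf_x\ \sup\{\|x(f)-x(g)\|:\ \|f-g\|_\infty\le t\},$$

where $x$ runs over the 1-methods. We denote by $L(K,X)$ the infimum of the Lipschitz constants of 1-methods. When $K$ is the unit ball we write $\omega(X;t)$ and $L(X)$. Finally, $\sigma(X)$ is the infimum of the Lipschitz constants, for the Hausdorff distance $d_H$, of the selectors defined on all nonempty compact convex subsets of $X$.

Replacing $f$ by $f/\varepsilon$ shows that the corresponding quantities for accuracy ε and error δ are $\omega(K,X;\delta/\varepsilon)$ and $L(K,X)/\varepsilon$. Clearly $\omega(K,X;t)\le L(K,X)\,t$.

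The second part of the next statement shows that $\sigma(X)$ measures the cost of dropping uniqueness. Let $\mathscr S$ be the class of convex functions $f:X\to\mathbb R$ with a nonempty compact solution set $S(f)$ such that $f-\min f\ge d(\cdot,S(f))$. These problems are metrically well-set with the firm function $c(r)=r$ in the sense of [5, Theorem 4.5].

**Proposition 2.2.**

(a) *$L(X)\le4\sigma(X)$.*

(b) *On the members of $\mathscr S$ that have a unique solution, this solution is a 2-Lipschitz function of $f$. On all of $\mathscr S$, the infimum of the Lipschitz constants of maps $f\mapsto x(f)\in S(f)$ lies between $\sigma(X)$ and $2\sigma(X)$.*

*Proof.* (a) Let $\delta=\|f-g\|_\infty$, let $x\in S_1(f)$, and let $x_g$ minimize $g$. Then $x\in S_{1+2\delta}(g)$. By convexity $(x+2\delta x_g)/(1+2\delta)$ lies in $S_1(g)$, and it is within $4\delta$ of $x$. So $f\mapsto S_1(f)$ is 4-Lipschitz, and we compose it with a selector.

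(b) For $f,g\in\mathscr S$ and $x\in S(f)$ we have $d(x,S(g))\le g(x)-\min g\le2\|f-g\|_\infty$. This gives the first claim and the upper bound. For the lower bound use the functions $d(\cdot,A)$, for which $\|d(\cdot,A)-d(\cdot,B)\|_\infty=d_H(A,B)$. □

Our basic lower estimate uses only least absolute deviation problems in which a single observation is changed.

**Theorem 2.3.** *Let $y_1,\dots,y_m\in Y$ be linearly independent, and let $V$ be the $m$-dimensional volume of $\{(\langle y_i,x\rangle)_{i\le m}:x\in K\}$. Then*

$$\omega(K,X;t)\ge\frac{m\,V^{1/m}}{108}\,t\qquad\text{for } 0<t\le1/m.$$

*Proof.* For a nonempty $I\subset\{1,\dots,m\}$ put

$$W_I=\{(\langle y_i,x\rangle)_{i\in I}:x\in K\},\qquad v_I=(\operatorname{vol}W_I)^{1/|I|}.$$

Choose $I$ maximizing $|I|v_I$, and write $k=|I|$, $v=v_I$, $W=W_I$. Then $kv\ge mV^{1/m}$.

For $i\in I$ the projection of $W$ along the basis vector $e_i$ is $W_{I\setminus\{i\}}$. By maximality its $(k-1)$-dimensional volume is at most $(kv/(k-1))^{k-1}<3v^{k-1}$. The last bound also holds for $k=1$, when this volume is 1. Let $s=v/6$. By Fubini's theorem,

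$$\operatorname{vol}\{w\in W:w+se_i\in W\}>v^k-3sv^{k-1}=\tfrac12\operatorname{vol}W.$$

Averaging over the translates of the lattice $s\mathbb Z^I$, we find a translate Λ with the following property. If $N$ is the number of points of $W\cap\Lambda$, there are more than $kN/2$ pairs $(w,i)$ such that $w$ and $w+se_i$ both lie in $W\cap\Lambda$. Call these pairs edges.

For $w\in W$ let

$$f_w(x)=\frac8{ks}\sum_{i\in I}|\langle y_i,x\rangle-w_i|,$$

whose minimum on $K$ is 0. Given a 1-method $x$, put $r_i(w)=|\langle y_i,x(f_w)\rangle-w_i|$, so that $\sum_i r_i(w)\le ks/8$. The sum of $r_i(w)+r_i(w+se_i)$ over all edges is at most $Nks/4$. Hence some edge has $r_i(w)+r_i(w+se_i)\le s/2$. For this edge

$$\|x(f_{w+se_i})-x(f_w)\|\ge\langle y_i,x(f_{w+se_i})-x(f_w)\rangle\ge s/2.$$

Divide the segment $[w,w+se_i]$ into $q=\lceil8/(kt)\rceil$ equal parts. Since $kt\le1$ we have $q\le9/(kt)$. The objectives at consecutive division points differ by at most $t$. For one such pair the output moves by at least $s/(2q)\ge kvt/108$. □

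**Corollary 2.4.** *For every $n$-dimensional normed space $X$ and $0<t\le1/n$,*

$$\omega(X;t)\ge\tfrac1{90}\sqrt n\,\mathrm{vr}(X)\,t.$$

*Proof.* Put $X$ in John position. By John's theorem the identity equals $\sum_jc_ju_ju_j^T$ with $u_j\in Y$, $|u_j|=1$, $c_j>0$ and $\sum c_j=n$. If $P$ is an orthogonal projection of rank $n-i$, then $\sum c_j|Pu_j|^2=n-i$, so $|Pu_j|^2\ge(n-i)/n$ for some $j$. Choosing vectors successively, as in the Dvoretzky–Rogers lemma, we get $y_1,\dots,y_n\in Y$ with

$$|\det(y_1,\dots,y_n)|\ge(n!/n^n)^{1/2}\ge e^{-n/2}.$$

By (1), $V^{1/n}\ge2e^{-1/2}\mathrm{vr}(X)/\sqrt n$. Apply Theorem 2.3 and note that $54\sqrt e<90$. □

## 3. Random Tilts and Volume Ratio

We now construct methods by solving the problem for $f-\langle U,\cdot\rangle$, with $U$ random, and averaging the solutions. The law of $U$ should be smooth, while $h_K(U)$ should be small.

**Definition 3.1.** A square integrable random vector $U$ in $\mathbb R^n$ is a *smooth tilt* if for each $y\in\mathbb R^n$ there is a square integrable random variable $Z_y$, called a *score*, such that

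$$\mathbb E\langle\nabla\psi(U),y\rangle=\mathbb E[\psi(U)Z_y]\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^n).\tag{2}$$

By (2), the distributional derivatives of the law of $U$ are finite measures, absolutely continuous with respect to this law. Thus $U$ has a density $p\in W^{1,1}$, and $\partial_yp(u)=-p(u)\,\mathbb E[Z_y\mid U=u]$. By truncation and mollification, (2) extends to all Lipschitz functions ψ. The Gagliardo–Nirenberg inequality $\|p\|_{n/(n-1)}\le\frac12\prod_i\|\partial_ip\|_1^{1/n}$ and Hölder's inequality give, for each Borel set $B$,

$$\mathbb P(U\in B)\le\tfrac12\max_i\|Z_{e_i}\|_{L^2}\,(\operatorname{vol}B)^{1/n}.\tag{3}$$

**Lemma 3.2.** *Let $U$ be a centered smooth tilt with $\|Z_y\|_{L^2}\le b$ for all $y\in Y$. Then*

$$L(K,X)\le b\,\mathbb Eh_K(U),\qquad\sigma(X)\le b\,(\mathbb E\|U\|_*^2)^{1/2}.$$

*Proof.* Multiplying $U$ by a positive number divides the scores by that number, so we may suppose $\mathbb Eh_K(U)=1$. The function

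$$f^*(u)=\max_{x\in K}\,(\langle u,x\rangle-f(x))$$

is convex and Lipschitz. For almost every $u$ its gradient is the unique maximizer. Set $x(f)=\mathbb E\nabla f^*(U)\in K$. If $x_0$ minimizes $f$, then almost surely

$$f(\nabla f^*(U))\le f(x_0)+h_K(U)-\langle U,x_0\rangle.$$

By Jensen's inequality $x$ is a 1-method. Since $\|f^*-g^*\|_\infty\le\|f-g\|_\infty$, formula (2) gives, for $y\in Y$,

$$\langle y,x(f)-x(g)\rangle=\mathbb E[(f^*-g^*)(U)Z_y]\le b\|f-g\|_\infty.$$

Similarly $s(A)=\mathbb E\nabla h_A(U)$ belongs to $A$, and

$$\langle y,s(A)-s(B)\rangle=\mathbb E[(h_A-h_B)(U)Z_y]\le d_H(A,B)\,\mathbb E[\|U\|_*|Z_y|].$$

The Cauchy–Schwarz inequality completes the proof. □

Gaussian tilts do not always give the right order in this lemma. For $X=\ell_1^n$ they lose a factor $\sqrt{\log n}$. A nonlinear image $\varphi(G)$ can be much smaller than $G$, but its law may be singular. The next lemma restores smoothness at a cost independent of the dimension.

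**Lemma 3.3.** *Let $\varphi:\mathbb R^n\to\mathbb R^n$ be the gradient of a convex function. Suppose that φ is 1-Lipschitz for the Euclidean norm and that $\mathbb E\,D\varphi(G)=\frac12\mathrm{Id}$. Let $G_0,G_1,\dots$ be independent copies of $G$. Then*

$$U=\sum_{j\ge0}(3/4)^j\varphi(G_j)$$

*is a smooth tilt with $\|Z_y\|_{L^2}\le3|y|$ for each $y$.*

*Proof.* The series converges in $L^2$ and almost surely. Put $\rho=3/4$ and $A_j=D\varphi(G_j)$. Almost surely $A_j$ is symmetric with eigenvalues in $[0,1]$. Hence, as quadratic forms,

$$\mathbb E(\mathrm{Id}-A_j)^2\le\mathbb E(\mathrm{Id}-A_j)=\tfrac12\mathrm{Id}.$$

Given $y$, define $z_0=y$ and $z_{j+1}=(\mathrm{Id}-A_j)z_j$. The vector $z_j$ depends only on $G_0,\dots,G_{j-1}$, so $\mathbb E|z_j|^2\le2^{-j}|y|^2$. The terms of the series

$$Z_y=\sum_{j\ge0}\rho^{-j}\langle G_j,z_j\rangle$$

are orthogonal in $L^2$. Therefore $\mathbb EZ_y^2\le\sum_j(8/9)^j|y|^2=9|y|^2$.

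Let $\psi\in C_c^\infty$. Fix all the $G_i$ with $i\ne j$. Then $z_j$ is fixed and $\psi(U)$ is a Lipschitz function of $G_j$. Gaussian integration by parts gives

$$\rho^{-j}\,\mathbb E[\psi(U)\langle G_j,z_j\rangle]=\mathbb E\langle\nabla\psi(U),A_jz_j\rangle=\mathbb E\langle\nabla\psi(U),z_j-z_{j+1}\rangle.$$

Summing over $j$ yields (2), since $z_j\to0$ in $L^2$. □

Let $\Pi_C$ be the Euclidean projection onto a symmetric convex body $C$. The maps $\Pi_C$ and $\mathrm{Id}-\Pi_C$ are 1-Lipschitz. They are the gradients of the convex functions $\frac12(|\cdot|^2-d_C^2)$ and $\frac12d_C^2$, where $d_C$ is the Euclidean distance to $C$. We call $C$ *balanced* if the symmetric matrix

$$M(C):=\mathbb E\,D\Pi_C(G)=\mathbb E[\Pi_C(G)G^T]$$

equals $\frac12\mathrm{Id}$. In that case Lemma 3.3 applies to both maps. Since $u-\Pi_Cu$ is normal to $C$ at $\Pi_Cu$, we always have

$$h_C(u-\Pi_Cu)=\langle u-\Pi_Cu,\Pi_Cu\rangle\le|u|^2/4.\tag{4}$$

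**Proposition 3.4.** *Suppose that $rK$ is balanced for some $r>0$. Then there is a centered smooth tilt $U$ with $\|Z_y\|_{L^2}\le3|y|$ for each $y$ and*

$$\|h_K(U)\|_{L^2}\le12\,n\,(\operatorname{vol}K)^{1/n}.$$

*Proof.* Let $C=rK$. The tilt that Lemma 3.3 associates with $\Pi_C$ takes its values in $4C$. By (3), $1\le\frac32(\operatorname{vol}4C)^{1/n}$, that is,

$$1/r\le6(\operatorname{vol}K)^{1/n}.$$

Let $U$ be the tilt associated with $\mathrm{Id}-\Pi_C$. It is centered because this map is odd. By (4) and the triangle inequality,

$$r\|h_K(U)\|_{L^2}\le(\mathbb E|G|^4)^{1/2}=\sqrt{n^2+2n}\le2n.$$

Combining the two estimates gives the result. □

**Theorem 3.5.** *Let $X$ be an $n$-dimensional normed space with enough symmetries. Then, for $0<t\le1/n$,*

$$\tfrac1{90}\sqrt n\,\mathrm{vr}(X)\le\frac{\omega(X;t)}t\le L(X)\le150\sqrt n\,\mathrm{vr}(X),$$

*and*

$$\tfrac1{360}\sqrt n\,\mathrm{vr}(X)\le\sigma(X)\le150\sqrt n\,\mathrm{vr}(X).$$

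*The lower bounds hold without the symmetry assumption.*

*Proof.* The lower bounds follow from Corollary 2.4 and Proposition 2.2(a).

Put $X$ in John position, and let $K$ be its unit ball. Then $Y\subset B_2^n$, and the isometries of $X$ are orthogonal because $\mathcal E$ is unique. The matrix $M(rK)$ commutes with each of them, so it equals $a(r)\mathrm{Id}$ with

$$a(r)=n^{-1}\mathbb E\langle\Pi_{rK}(G),G\rangle.$$

By dominated convergence $a$ is continuous, tends to 0 as $r\to0$, and tends to 1 as $r\to\infty$. Hence $rK$ is balanced for some $r$. As $h_K=\|\cdot\|_*$, Proposition 3.4 and Lemma 3.2 bound both $L(X)$ and $\sigma(X)$ by $36n(\operatorname{vol}K)^{1/n}$. By (1) this is at most $36\sqrt{2\pi e}\,\sqrt n\,\mathrm{vr}(X)\le150\sqrt n\,\mathrm{vr}(X)$. □

**Example 3.6.** Let $1\le p\le\infty$ and $q=\max(p,2)$. The volume ratios of $\ell_p^n$ and of the Schatten class $S_p^d$ of real $d\times d$ matrices are of order $n^{1/2-1/q}$ and $d^{1/2-1/q}$, respectively (see [18], [13]). Therefore

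$$L(\ell_p^n)\asymp\sigma(\ell_p^n)\asymp n^{1-1/q},\qquad L(S_p^d)\asymp\sigma(S_p^d)\asymp d^{3/2-1/q}.$$

The symmetry assumption cannot be removed from the upper bounds.

**Example 3.7.** Let the unit ball of $X$ be $[-1,1]^m\times B_2^m$, so that $n=2m$. This body is in John position and $\sqrt n\,\mathrm{vr}(X)$ is of order $m^{3/4}$. Theorem 2.3, applied to the first $m$ coordinates, gives $L(X)\ge m/54$.

No symmetry beyond $K=-K$ is needed if we are free to choose the Euclidean norm in which displacements are measured.

**Theorem 3.8.** *Every symmetric convex body $K\subset\mathbb R^n$ has a balanced linear image. Consequently,*

$$\tfrac1{108}\,n(\operatorname{vol}K)^{1/n}\le\inf_{\det T=1}L(TK,\ell_2^n)\le36\,n(\operatorname{vol}K)^{1/n}.$$

*Proof.* Choose $a,b>0$ with $aB_2^n\subset K\subset bB_2^n$. The map $\Phi(H)=M(e^HK)-\frac12\mathrm{Id}$ is continuous from the space of symmetric matrices into itself.

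Fix $H$, with eigenvalues $\tau_i$, and use coordinates in an orthonormal eigenbasis. Put $C=e^HK$, and let $\alpha_i\in[0,1]$ be the diagonal entries of $M(C)$. Since $|x_i|\le be^{\tau_i}$ on $C$, we have $\alpha_i\le be^{\tau_i}$. Since $h_C(u)\ge ae^{\tau_i}|u_i|$, inequality (4) gives

$$1-\alpha_i=\mathbb E[(G-\Pi_CG)_i\,G_i]\le e^{-\tau_i}\,\mathbb E|G|^3/(4a).$$

So there is $\tau_0>0$, independent of $H$, such that $\alpha_i\le1/4$ when $\tau_i\le-\tau_0$ and $\alpha_i\ge3/4$ when $\tau_i\ge\tau_0$. Hence

$$\operatorname{tr}(H\Phi(H))=\sum_i\tau_i(\alpha_i-\tfrac12)\ge\sum_i(|\tau_i|/4-\tau_0).$$

This is positive on a large sphere, and by Brouwer's theorem Φ has a zero.

Thus some dilate of some $TK$ with $\det T=1$ is balanced. The upper bound follows from Proposition 3.4 and Lemma 3.2. The lower bound is Theorem 2.3 for an orthonormal basis. □

**Remark 3.9.** Let $C$ be balanced and let $\lambda_1(C)$ be its first Dirichlet eigenvalue. If $p$ is the density of the tilt associated with $\Pi_C$, then $\sqrt p$ vanishes outside $4C$ and $\int|\nabla\sqrt p|^2\le9n/4$. Hence $\lambda_1(C)\le36n$. By (4), the tilt associated with $\mathrm{Id}-\Pi_C$ lies in $2nC^\circ$ with probability at least $1/2$. So (3) gives $(\operatorname{vol}C^\circ)^{1/n}\ge1/(6n)$, and the Blaschke–Santaló inequality gives $(\operatorname{vol}C)^{1/n}\le12\pi e$.

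Every symmetric convex body therefore has a linear image $C$ with $\lambda_1(C)(\operatorname{vol}C)^{2/n}=O(n)$. This is the reverse Faber–Krahn inequality conjectured in [13] and proved there up to logarithmic factors. We record it as a by-product, without claiming priority.

## 4. Comparison with Tykhonov Regularization

In $\ell_p^n$ we can determine the modulus beyond the range $t\le1/n$. We allow $n=\infty$, in which case $\mathscr F(K)$ consists of the bounded continuous convex functions on the unit ball.

**Theorem 4.1.** *Let $1<p<\infty$, $q=\max(p,2)$ and $1\le n\le\infty$. Up to constants depending only on $p$,*

$$\omega(\ell_p^n;t)\asymp\min\{n^{1-1/q}\,t,\ t^{1/q}\}\qquad\text{for }0<t\le1.$$

*For $t\le1/n$ this order is attained by a random tilt. For $t\ge1/n$ it is attained by the Tykhonov method*

$$x(f)=\operatorname{argmin}\{f(x)+\|x\|^q:\ \|x\|\le1\}.$$

*Proof.* The case $t\le1/n$ is contained in Theorem 3.5 and Example 3.6.

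The Tykhonov method is well defined by weak compactness and strict convexity. It is a 1-method because $0\le\|x\|^q\le1$ on the ball. There is $c_p>0$ such that

$$\Big\|\frac{x+x'}2\Big\|^q+c_p\|x-x'\|^q\le\frac{\|x\|^q+\|x'\|^q}2$$

(see [4]). Put $x=x(f)$ and $x'=x(g)$. Comparing $x$ with the midpoint gives

$$f(x')+\|x'\|^q-f(x)-\|x\|^q\ge2c_p\|x-x'\|^q.$$

Adding the analogous inequality for $g$ yields $2c_p\|x-x'\|^q\le\|f-g\|_\infty$. So the modulus of this method is $O(t^{1/q})$.

Conversely, let $t\ge1/n$ and $m=\lfloor1/t\rfloor$. Let $P$ be the projection onto the first $m$ coordinates. If $x$ is a 1-method for $\ell_p^n$, then $f\mapsto Px(f\circ P)$ is a 1-method for $\ell_p^m$ whose modulus is no larger. Since $t\le1/m$ and $m\ge1/(2t)$, Corollary 2.4 gives

$$\omega(\ell_p^n;t)\ge\omega(\ell_p^m;t)\ge c\,m^{1-1/q}t\ge\tfrac c2\,t^{1/q}$$

with an absolute constant $c>0$. □

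Hölder estimates for uniformly convex minimization are classical (see, for instance, [3]). The theorem shows that in infinite-dimensional $\ell_p$ no other method has a better order. In finite dimension, quadratic regularization ceases to be optimal when $t$ is much smaller than $1/n$.

**Example 4.2.** On the Euclidean ball, for $0<s\le1$, consider the convex functions

$$f(x)=\min_{0\le z\le s}3|x-ze_1|,\qquad g(x)=\min_{0\le z\le s}\,(3|x-ze_1|-2sz).$$

Then $\|f-g\|_\infty\le2s^2$. The inequality $|x|^2\ge z^2-2z|x-ze_1|$ shows that the Tykhonov solutions are $0$ and $se_1$. So for $t\le1$ the modulus of this method is at least $\sqrt{t/2}$ in every dimension. For $t\le1/n$ it exceeds the optimal modulus by a factor of order $(nt)^{-1/2}$.

## 5. Gaussian Tilts and Arbitrary Norms

Now let $K$ be any symmetric convex body, with gauge $\|\cdot\|_K$, and let the norm of $X$ be arbitrary. Define

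$$\gamma(K,X)=\min\{\mathbb Eh_K(TG):\ T\text{ invertible},\ |T^{-1}y|\le1\text{ for all }y\in Y\}.$$

The minimum is attained, because the constraint bounds $T^{-1}$ and the objective is coercive in $T$. When $X=\ell_2^n$, this is the Gaussian width $\mathbb Eh_K(G)$.

Let κ be the Gaussian $K$-convexity constant of $(\mathbb R^n,\|\cdot\|_K)$. The property of κ that we use is that, for every square integrable $\xi=\xi(G)$ with values in $\mathbb R^n$, the matrix $M=\mathbb E[\xi G^T]$ satisfies

$$\mathbb E\|MG\|_K^2\le\kappa^2\,\mathbb E\|\xi\|_K^2.\tag{5}$$

By theorems of Pisier (see [14, Chapter 2]), $\kappa\le C\log(n+1)$ with an absolute constant $C$. Moreover, κ is bounded independently of $n$ over the subspaces of any fixed Banach space of nontrivial type.

**Theorem 5.1.** *For every symmetric convex body $K$ and every norm on $\mathbb R^n$,*

$$\frac{\gamma(K,X)}{640\,\kappa}\le L(K,X)\le\gamma(K,X).$$

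The use of an extremal Gaussian together with (5) follows Figiel and Tomczak-Jaegermann [9] and [8]. The additional step is to turn it into a family of problems on which every Lipschitz method has a large constant.

*Proof.* Write $\gamma=\gamma(K,X)$. The tilt $TG$ has scores $\langle T^{-1}y,G\rangle$, so the upper bound follows from Lemma 3.2.

*The extremal Gaussian.* After a linear change of coordinates we may suppose that $T=\mathrm{Id}$ is optimal, so that $Y\subset B_2^n$. Let $\xi=\nabla h_K(G)\in K$ and $M=\mathbb E[\xi G^T]$. This matrix is the gradient at $\mathrm{Id}$ of $T\mapsto\mathbb Eh_K(TG)$, and its trace is γ. It is symmetric because that function is constant on the orthogonal group. It is positive definite: for $u\ne0$, the function $\langle\nabla h_K,u\rangle$ is nondecreasing and nonconstant on almost every line with direction $u$, so $\mathbb E[\langle\xi,u\rangle\langle G,u\rangle]>0$.

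Let $Y_0=\{y\in Y:|y|=1\}$. Suppose $H$ is symmetric and $\langle Hy,y\rangle>0$ on $Y_0$. By compactness $\mathrm{Id}+sH$ is feasible for small $s>0$, whence $\operatorname{tr}(HM)\ge0$. By separation, $M$ belongs to the convex cone generated by $\{yy^T:y\in Y_0\}$, which is closed. Thus

$$M=\gamma Q,\qquad Q=\sum_{i=1}^N\nu_iy_iy_i^T,\qquad y_i\in Y_0,\quad\nu_i>0,\quad\sum_i\nu_i=1,$$

and the $y_i$ span $\mathbb R^n$. Put $\beta=\gamma/(10\kappa)$. By (5) and Chebyshev's inequality, the event $\Omega=\{\beta QG\in K\}$ has probability at least $99/100$.

*A family of problems.* On $\mathbb R^N$ let $(a,w)=\sum\nu_ia_iw_i$ and $|a|_\nu^2=(a,a)$. For $a\in\mathbb R^N$ define

$$f_a(x)=\min\Big\{2|w-h|_\nu^2-(a,h):\ h\in[-4,4]^N,\ w\in\mathbb R^N,\ \beta\sum_i\nu_iw_iy_i=x\Big\}.$$

This function is finite and convex on $\mathbb R^n$, and

$$\|f_a-f_{a'}\|_\infty\le4\sum_i\nu_i|a_i-a_i'|.$$

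Let $L'>L(K,X)$. Take a $\frac14$-method $x$ with Lipschitz constant at most $4L'$, and put $F(a)=x(f_a)$. Then

$$\|F(a)-F(a')\|\le16L'\sum_i\nu_i|a_i-a_i'|.\tag{6}$$

For $u\in\mathbb R^n$ let $a(u)=(\langle y_i,u\rangle)_{i\le N}$. We estimate $J=\mathbb E\langle F(a(G)),G\rangle$ from both sides.

*Stability bounds $J$ from above.* Mollifying $F$ preserves (6) and changes $J$ arbitrarily little, so for this step we may suppose $F$ smooth. Gaussian integration by parts gives

$$J=\mathbb E\sum_i\langle y_i,\partial_iF(a(G))\rangle\le16L'\sum_i\nu_i=16L'.$$

*Accuracy bounds $J$ from below.* Write $a=a(G)$. Each $a_i$ is a standard normal variable, so $\mathbb E|a|_\nu^2=1$ and $\mathbb E|a|_\nu^4\le3$. If $(w,h)$ realizes the minimum defining $f_a(z)$, then

$$\beta^{-1}\langle z,G\rangle=(h,a)+(w-h,a)\ge-f_a(z)-|a|_\nu^2/8.$$

Taking $z=F(a)$ and expectations, we obtain

$$J/\beta\ge\mathbb E(-\min_Kf_a)-\tfrac14-\tfrac18.\tag{7}$$

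We always have $\min_Kf_a\le f_a(0)\le0$. On Ω we may evaluate $f_a$ at $\beta QG$, using $w=a$ and $h=\bar a$, the coordinatewise truncation of $a$ to $[-4,4]$. This gives

$$-\min_Kf_a\ge|a|_\nu^2-(a,a-\bar a)-2|a-\bar a|_\nu^2\qquad\text{on }\Omega.$$

Since $|a_i-\bar a_i|\le a_i^2/16$ and $\mathbb E|a_i|^3<1.6$, the two subtracted terms, which are nonnegative, have expectations at most $0.1$ and $6/256$. By the Cauchy–Schwarz inequality, $\mathbb E[|a|_\nu^2\mathbf 1_\Omega]\ge1-\sqrt{3/100}$. Hence $\mathbb E(-\min_Kf_a)\ge0.7$, and (7) gives $J\ge\beta/4$.

Therefore $L'\ge\beta/64=\gamma/(640\kappa)$. Letting $L'$ decrease to $L(K,X)$ completes the proof. □

**Corollary 5.2.** *There are absolute constants $c,C>0$ such that, for every $n$-dimensional normed space $X$ with unit ball $K$,*

$$\frac{c\,\gamma(K,X)}{\log(n+1)}\le L(X)\le4\sigma(X)\le C\,\gamma(K,X).$$

*Proof.* The first two inequalities follow from Theorem 5.1 and Proposition 2.2(a). For the last one, apply Lemma 3.2 to the optimal Gaussian tilt. The first and second moments of the norm of a Gaussian vector are equivalent up to an absolute constant. □

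**Remark 5.3.** Some loss is unavoidable in a comparison with γ. For $X=\ell_1^n$, the number $\gamma(K,X)$ is of order $\sqrt{n\log(n+1)}$, whereas $L(X)$ is of order $\sqrt n$. We do not know whether non-Gaussian tilts are optimal up to an absolute constant for every norm, as they are under the assumption of Theorem 3.5.
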